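# Finite-Sample Error Rates for Tensor Envelope Partial Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The tensor envelope partial least-squares (PLS) estimator of Zhang and Li (2017) is √n-consistent when the dimensions of the predictor are fixed. We determine its worst-case error when they grow, and then improve on it. We assume sub-Gaussian data and a separable predictor covariance. The tensor order, the number of responses, the envelope dimensions, and the ratio in each mode of the largest eigenvalue to the smallest material eigenvalue are bounded. For an $m$-way predictor of side $p$, with $m\ge2$ and $n\gtrsim p^{m-1}$, the worst-case squared prediction error has exact order $p^{m-1}/n$ under the best choice of the numbers of components. We then propose a PLS algorithm with no tuning parameter. If the modewise effective ranks are at most $t\le p$ and $n\gtrsim t$, its squared estimation error is $O_p(t^{m/2}/n)$, whatever the value of $p$. It attains the minimax order $t/n$ when $m=2$, or when the nonzero squared singular values of the cross covariance exceed a multiple of $t^{m/2}/n$. Both upper bounds rest on a perturbation theorem for SIMPLS that needs no eigengap.

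**KEYWORDS**: Dimension reduction; Effective rank; Envelope; Minimax rate; Multidimensional array; Partial least squares

## 1. Introduction

A predictor recorded as an image or another multiway array usually has far more entries than there are subjects. Partial least squares (PLS) handles such a predictor by regressing on a few supervised linear combinations. Helland (1988) gave vector PLS a population model, and Cook, Helland, and Su (2013) identified the target of the SIMPLS algorithm (de Jong 1993) as an envelope in the sense of Cook, Li, and Chiaromonte (2010).

Zhang and Li (2017) carried this program over to tensor predictors. Their Theorem 3.1 shows that the population algorithm terminates at the envelope of each mode. Their Theorem 3.2 shows that the sample estimator is √n-consistent if enough components are retained. The distribution is held fixed in that theorem, so it does not say how many observations an array of a given size requires.

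In this article, we answer that question for sub-Gaussian data with separable covariance. We treat as bounded the order $m$, the number of responses, the envelope dimensions, and the ratio of the largest eigenvalue of each mode to its smallest eigenvalue on the envelope. There are three results.

First, we prove a sample version of the termination theorem. The error of SIMPLS at the envelope dimension is linear in the error of its inputs, with a constant free of eigengaps and of the ambient dimension.

Second, we give matching upper and lower bounds for the estimator of Zhang and Li. For a $p\times p\times p$ predictor, it is uniformly consistent in prediction only if $n/p^2\to\infty$, however the numbers of components are selected. This condition is also sufficient.

Third, we replace their standardization step by a compression step, and cross-validation by an explicit stopping rule. In the same example $n/p^{3/2}\to\infty$ then suffices, and $p$ can be replaced by an effective rank. The new estimator is minimax rate optimal for matrix predictors, and for higher orders above a signal threshold.

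Three lines of earlier work are close to ours. The first is the high-dimensional theory of vector PLS (Chun and Keleş 2010; Cook and Forzani 2019; Finocchio and Krivobokova 2023; Castelli, Gannaz, and Marteau 2024). The second is that of Park and Keleş (2023), who found that a different tensor PLS method can lose consistency in growing dimensions, and used sparsity as a remedy. The third is low-rank tensor estimation, from which we borrow two devices. One is projecting the other modes before treating a given mode (De Lathauwer, De Moor, and Vandewalle 2000; Zhang and Xia 2018; Kumar et al. 2025). The other is a U-statistic initializer (Xia, Yuan, and Zhang 2021). In addition, the dimension count in our perturbation theorem follows an idea from the analysis of greedy reduced bases (Binev et al. 2011; Buffa et al. 2012).

We use the tensor operations of Kolda and Bader (2009). The predictor is $X\in\mathbb R^{p_1\times\cdots\times p_m}$ and the response is $Y\in\mathbb R^r$. Put $q_k=\prod_{j\ne k}p_j$ and $p_{\max}=\max_kp_k$. For $A\in\mathbb R^{p_1\times\cdots\times p_m\times r}$, let $A_{(k)}$ be the mode-$k$ matricization and $A^l$ the $l$th slice along the last mode. For matrices $M_1,\dots,M_m$, write
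$$[\![A;M_\bullet]\!]=A\times_1M_1\cdots\times_mM_m,\qquad M_{-k}=I_r\otimes\bigotimes_{j\ne k}M_j,$$
with the factors in decreasing order of $j$. Then $[\![A;M_\bullet]\!]_{(k)}=M_kA_{(k)}M_{-k}^{\mathsf T}$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The orthogonal projection onto a subspace or column space $W$ is $P_W$.

Section 2 describes the algorithms, and Section 3 states the theory. Section 4 compares it with existing results, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Tensor PLS Algorithms

### 2.1 Vector PLS Algorithm

SIMPLS takes a positive semidefinite $p\times p$ matrix $S$, scaled so that $\|S\|=1$, and a matrix $G$ with $p$ rows.

**Algorithm 1. SIMPLS for the pair $(S,G)$**

For $s=1,\dots,p$:

1. Choose any unit vector $w_s$ that maximizes $\|G^{\mathsf T}w\|$ subject to $w^{\mathsf T}Sw_j=0$ for all $j<s$.
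2. Record $\sigma_s=\|G^{\mathsf T}w_s\|$ and $\nu_s=w_s^{\mathsf T}Sw_s$.

Thus $\|G\|=\sigma_1\ge\sigma_2\ge\cdots$. Set $\sigma_{p+1}=0$, $W_s=(w_1,\dots,w_s)$, and
$$J_s=W_s(W_s^{\mathsf T}SW_s)^{-1}W_s^{\mathsf T}=\sum_{j\le s}\frac{w_jw_j^{\mathsf T}}{\nu_j},\qquad \Lambda_s=\prod_{j\le s}\Big(1+\frac2{\nu_j}\Big),$$
with $J_0=0$ and $\Lambda_0=1$. If $\nu_j=0$ for some $j\le s$, then $\Lambda_s=\infty$ and $J_s$ is not used. The observable number $\Lambda_s$ will bound the amplification of error over $s$ steps. It satisfies
$$\Lambda_{s+1}\ge3\Lambda_s,\qquad 1+\|J_s\|\le\Lambda_s. \tag{1}$$

### 2.2 Existing Tensor PLS Algorithm

Let $(X_i,Y_i)$, $i=1,\dots,n$, be iid with mean zero. Define
$$\hat C=\frac1n\sum_iX_i\circ Y_i,\qquad \hat\Sigma_Y=\frac1n\sum_iY_iY_i^{\mathsf T},\qquad M_k=\frac1n\sum_iX_{i(k)}X_{i(k)}^{\mathsf T}.$$
Up to a scalar, $M_k$ is the covariance estimator (1) of Zhang and Li (2017). The overall scale of the Kronecker product must be fixed separately, and we do so by matching the total variance:
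$$S_k=\frac{M_k}{\|M_k\|},\qquad \hat\gamma=\frac{n^{-1}\sum_i\|X_i\|_F^2}{\prod_k\operatorname{tr}S_k}.$$
The covariance of $\operatorname{vec}X$ is estimated by $\hat\gamma\,S_m\otimes\cdots\otimes S_1$.

**Algorithm 2. Tensor envelope PLS with $d=(d_1,\dots,d_m)$ components**

1. For each $k$, form $G_k=\hat C_{(k)}O_k$, where $O_k=\hat\Sigma_Y^{-1/2}\otimes\bigotimes_{j\ne k}S_j^{-1/2}$.
2. Run Algorithm 1 on $(S_k,G_k)$, and let $\hat J_k$ be its matrix $J_{d_k}$.
3. Return $\hat B(d)=\hat\gamma^{-1}[\![\hat C;\hat J_\bullet]\!]$.

This is Algorithm 4 and estimator (5) of Zhang and Li (2017). If a required inverse does not exist, we set the output to zero.

### 2.3 A New Tensor PLS Algorithm

The matrix $G_k$ has $rq_k$ noisy columns. Their contribution to $G_kG_k^{\mathsf T}$ is roughly proportional to $(q_k/n)S_k$, which draws the weights toward directions of high predictor variance. We therefore compress the columns first. Let
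$$H_k=\frac1{n(n-1)}\sum_{i\ne j}(Y_i^{\mathsf T}Y_j)X_{i(k)}X_{j(k)}^{\mathsf T},$$
with eigenvalues $\lambda_1(H_k)\ge\cdots\ge\lambda_{p_k}(H_k)$, and set $\lambda_{p_k+1}(H_k)=0$. Define two noise scales,
$$\hat\epsilon^2=\frac{\hat\gamma\operatorname{tr}\hat\Sigma_Y}{n}\sum_k\operatorname{tr}S_k,\qquad \hat\tau=\hat\epsilon^2+\frac{\hat\gamma\operatorname{tr}\hat\Sigma_Y}{n}\Big(\prod_k\operatorname{tr}S_k\Big)^{1/2}.$$

**Algorithm 3. Compressed tensor envelope PLS**

1. For each $k$, let $h_k$ minimize $\max\{\lambda_{h+1}(H_k),0\}+h\hat\tau$ over $0\le h\le p_k$. Let $P_k$ project onto the leading $h_k$ eigenvectors of $H_k$.
2. For each $k$, run Algorithm 1 on $(S_k,\hat C_{(k)}P_{-k})$. Let $\hat d_k$ minimize $\sigma_{s+1}+\hat\epsilon\Lambda_s$ over $0\le s\le p_k$, and let $\tilde J_k=J_{\hat d_k}$.
3. Return $\tilde B=\hat\gamma^{-1}[\![\hat C;\tilde J_\bullet]\!]$.

The algorithm uses only matrix products and eigendecompositions of $p_k\times p_k$ matrices. It never inverts $S_k$, and it takes no input other than the data.

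## 3. Tensor PLS Model and Error Rates

### 3.1 A Population Model

Both estimators are equivariant under rescaling of $X$ and of $Y$, so the normalization below is only a choice of units. Fix $u\ge1$, $\kappa\ge2$ and $L\ge2$.

**(C1)** $Y=B_{(m+1)}\operatorname{vec}X+\varepsilon$, where $X$ and $\varepsilon$ have mean zero and are uncorrelated. The matrices $\Sigma=\operatorname{cov}(\operatorname{vec}X)=\Sigma_m\otimes\cdots\otimes\Sigma_1$ and $\Sigma_Y=\operatorname{cov}(Y)$ are positive definite, with $\|\Sigma_k\|=1$ and $\operatorname{tr}\Sigma_Y=1$.

The envelope $\mathcal E_k$ is the smallest reducing subspace of $\Sigma_k$ that contains $\operatorname{span}(B_{(k)})$. Let $u_k$ be its dimension.

**(C2)** For each $k$, $u_k\le u$, and the eigenvalues of $\Sigma_k$ on $\mathcal E_k$ are at least $1/\kappa$.

**(C3)** Every linear form $f$ of $X$, and every linear form $f$ of $Y$, satisfies $\|f\|_{\psi_2}\le L(Ef^2)^{1/2}$. Here $\|f\|_{\psi_2}=\inf\{a>0:Ee^{f^2/a^2}\le2\}$.

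Eigenvalues may coincide, and the signal may be arbitrarily weak. The immaterial eigenvalues, those outside the envelope, may be arbitrarily small, so $\Sigma$ can be arbitrarily ill conditioned.

Let $C=E(X\circ Y)=[\![B;\Sigma_\bullet]\!]$ and $\|A\|_\Sigma=\|[\![A;\Sigma_\bullet^{1/2}]\!]\|_F$. The excess prediction error of an estimator $\hat B$ is $\|\hat B-B\|_\Sigma^2$, which is at most $\|\hat B-B\|_F^2$. The effective ranks and their combinations are
$$t_k=\operatorname{tr}\Sigma_k\in[1,p_k],\qquad t_+=\sum_kt_k,\qquad t_\times=\prod_kt_k,\qquad \tau=\frac{t_++\sqrt{t_\times}}n.$$
Fix $\alpha\in(0,1)$. Unless stated otherwise, $K$ denotes a constant that depends only on $(m,r,u,\kappa,L,\alpha)$.

### 3.2 Sample Interpretation of PLS

The first theorem is deterministic and concerns a single mode.

**Theorem 3.1.** *Let $\Sigma$ and $S$ be positive semidefinite matrices of norm one. Let $\mathcal E$ be a reducing subspace of $\Sigma$ of dimension $u\ge0$, on which the eigenvalues of $\Sigma$ are at least $1/\kappa$, where $\kappa\ge1$. Suppose that $\operatorname{span}(\beta)\subseteq\mathcal E$ and*
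$$\|G-\Sigma\beta\|+\|S-\Sigma\|\,\|\beta\|\le\epsilon.$$
*Put $K_0=4\kappa\sqrt{u+1}\,(1+4\kappa)^u$. Every run of Algorithm 1 on $(S,G)$ has the following properties.*

*(a) If $\Lambda_s<\infty$, then $\|(I-J_sS)\beta\|\le\kappa(\sigma_{s+1}+2\epsilon\Lambda_s)$.*

*(b) For some $s\le u$, both $\sigma_{s+1}\le K_0\epsilon$ and $\Lambda_s\le K_0$.*

*(c) If $u\ge1$ and $\sigma_u>0$, then $\|P_{W_u}-P_{\mathcal E}\|\le K_0\epsilon/\sigma_u$.*

By (a) and (b), the first $u$ weights capture $\beta$ to within $3\kappa K_0\epsilon$. They need not recover the envelope in order to do so. This is why $\sigma_u$ enters the bound in (c) but not the bound for $\beta$.

### 3.3 The Rate of Tensor Envelope PLS

**Theorem 3.2.** *Assume (C1)–(C3) and $n\ge Kp_{\max}$. With probability at least $1-\alpha$, simultaneously for all $d$ with $\max(u_k,1)\le d_k\le p_k$,*
$$\|\hat B(d)-B\|_\Sigma^2\le\frac Kn\Big\{\max_{k:\,d_k<p_k}(p_k+q_k)+\min_kd_k(p_k+q_k)\Big\},$$
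*where an empty maximum is zero.*

We give two lower bounds. The first applies to every estimator.

**Proposition 3.1.** *Let $3\le\bar t_k\le p_k$ for all $k$. For every estimator $\hat B$ there is a Gaussian distribution satisfying (C1)–(C3), with $u_k=1$ and $t_k\le\bar t_k$, under which*
$$\Pr\Big\{\|\hat B-B\|_\Sigma^2\ge c\min\Big(1,\frac{\sum_k\bar t_k}n\Big)\Big\}\ge\frac17 .$$
*Here $c>0$ depends only on $(m,r)$. The nonzero singular value of each $C_{(k)}$ can be taken to be at least $1/(2\sqrt r)$.*

The second applies to Algorithm 2, and it can be much larger.

**Theorem 3.3.** *Let $p_k\ge3$ for all $k$. There is $c=c(m,r)>0$ such that each inequality below holds with probability at least $1/7$, under some Gaussian distribution satisfying (C1)–(C3) with all $u_k=1$.*

*(a) For any fixed $d\ne(p_1,\dots,p_m)$,*
$$\|\hat B(d)-B\|_\Sigma^2\ge c\min\Big\{1,\max_{k:\,d_k<p_k}\frac{p_k+q_k}n\Big\}.$$

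*(b) For any data-dependent choice $\hat d$,*
$$\|\hat B(\hat d)-B\|_\Sigma^2\ge c\min\Big\{1,\min_k\frac{p_k+q_k}n\Big\}.$$

Apart from the truncation at one, these bounds match Theorem 3.2. Part (a) matches it whenever some reduced mode has a bounded number of components. Part (b) is attained by reducing a mode that minimizes $p_k+q_k$ and leaving the other modes unreduced. In the worst case, therefore, Algorithm 2 gains nothing in rate from reducing more than one mode.

### 3.4 The Rate of the New Estimator

**Theorem 3.4.** *Assume (C1)–(C3) and $n\ge Kt_+$. Among the squared singular values of $C_{(1)},\dots,C_{(m)}$ that do not exceed $K\tau$, let $\rho^2$ be the largest, with $\rho=0$ if there is none. With probability at least $1-\alpha$,*
$$\|\tilde B-B\|_F^2\le K\Big(\frac{t_+}n+\rho^2\Big).$$
*In particular, the squared error is always $O_p\{(t_++\sqrt{t_\times})/n\}$. It is $O_p(t_+/n)$ if $m\le2$, or if every nonzero squared singular value of every $C_{(k)}$ exceeds $K\tau$.*

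The dimensions $p_k$ do not appear. By Proposition 3.1, the order $t_+/n$ cannot be improved, for either loss, over classes defined by bounds on the effective ranks. This remains true when the signal is of constant size.

### 3.5 Asymptotics Under Fourth Moments

Zhang and Li (2017) assume only finite fourth moments. The corresponding uniform condition is the following.

**(C3′)** Every linear form $f$ of $X$ or of $Y$ satisfies $(Ef^4)^{1/4}\le L(Ef^2)^{1/2}$.

**Theorem 3.5.** *Assume (C1), (C2) and (C3′).*

*(a) If $n\ge K$, then $\|\tilde B-B\|_F^2\le K/n$ with probability at least $1-\alpha$. Here $K$ also depends on an upper bound for $t_+$, but not on $p_1,\dots,p_m$.*

*(b) Theorem 3.2 holds with a constant that also depends on $p_{\max}$.*

*(c) Fix the distribution, with $B\ne0$. In Algorithm 2, the projection onto the first $u_k$ weights of mode $k$ is √n-consistent for $P_{\mathcal E_k}$. If $\hat\epsilon$ is multiplied by $\log n$ in Step 2 of Algorithm 3, then $\Pr(\hat d_k=u_k\text{ for all }k)\to1$.*

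A fixed distribution with (C1) and finite fourth moments satisfies (C2) and (C3′) for some constants. Parts (b) and (c) therefore recover Theorem 3.2 of Zhang and Li for the covariance estimator of Section 2.2. Part (a) shows that, with bounded effective ranks, the new estimator keeps the √n rate however fast the dimensions grow.

## 4. Comparison

### 4.1 Envelope PLS

The table shows worst-case orders of the squared prediction error under (C1)–(C3). It takes $m\ge2$, $p_k=p$ and $t_k\le t$, and applies when the displayed order is small.

| Estimator | No restriction on effective ranks | Effective ranks at most $t$ |
|---|---|---|
| Algorithm 2, best tuning (exact) | $p^{m-1}/n$ | not determined here |
| Algorithm 3 (upper bound) | $p^{m/2}/n$ | $t^{m/2}/n$ |
| Algorithm 3, signal above the threshold | $p/n$ | $t/n$ |
| Any estimator (lower bound) | $p/n$ | $t/n$ |

Algorithm 2 is thus minimax rate optimal for square matrix predictors, and polynomially suboptimal for every $m\ge3$. The distributions that cause the suboptimality are simple: each $\Sigma_k$ has condition number two, and the response depends on one entry of $X$.

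For a vector predictor and a scalar response, Cook and Forzani (2019) showed that PLS prediction can attain the √n rate in growing dimension. Their analysis, and those of Finocchio and Krivobokova (2023) and Castelli, Gannaz, and Marteau (2024), involve the conditioning of a Krylov space. Theorem 3.1 requires no such quantity, and it allows $G$ to have any number of columns. This is needed for tensors, where every mode poses a multi-response problem even if $r=1$.

### 4.2 Reduced Rank Tensor Regression

Han, Willett, and Zhang (2022) and Luo and Zhang (2024) obtain optimal rates for coefficients of low Tucker rank. They work with isotropic or nearly isometric designs, and with a lower bound on the smallest nonzero singular value. Their bounds are sharp in the ranks and scale with the noise variance, and ours do neither. On the other hand, Theorem 3.4 allows an unknown covariance with unbounded condition number, replaces dimensions by effective ranks, and gives a bound at every signal strength. The envelope condition (C2) is what makes Frobenius consistency possible under such collinearity.

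## 5. Discussion

We have found the worst-case rate of tensor envelope PLS under (C1)–(C3), and a modification whose rate is faster for balanced tensors of order three or more. The results are theoretical, and we report no numerical study.

Two limitations remain. First, the constants grow exponentially with the envelope dimension, so the theory is aimed at small envelopes. Second, for $m\ge3$ and weak signals, the term $\sqrt{t_\times}/n$ separates Theorem 3.4 from Proposition 3.1. Luo and Zhang (2024) give low-degree evidence that polynomial-time methods need roughly $p^{m/2}$ observations under an isotropic design. This suggests that the term is computational in origin, but we do not prove that it is necessary.

## Appendix: Proofs

The value of $K$ may change between occurrences. Under (C1) and (C2), we have $\|C\|_F\le\|B\|_\Sigma\le1$ and $\|B\|_F\le\kappa^{m/2}$. The columns of $B_{(k)}$ and $C_{(k)}$ lie in $\mathcal E_k$, so both matrices have rank at most $u_k$.

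### A.1 Proof of Theorem 3.1

Let $Q=I-P_{\mathcal E}$ and $\eta=\|S-\Sigma\|\le1$. The hypothesis gives
$$\|QG\|\le\epsilon,\qquad\|G-S\beta\|\le\epsilon,\qquad\eta\|\beta\|\le\epsilon,\qquad\eta\sigma_1\le\epsilon.$$
Suppose that $s\le p$ and $\Lambda_{s-1}<\infty$. The Lagrange condition for $w_s$ is
$$GG^{\mathsf T}w_s=\sigma_s^2w_s+\sum_{j<s}c_jSw_j. \tag{2}$$
Multiplying by $w_j^{\mathsf T}$ gives $|c_j|\nu_j\le\sigma_j\sigma_s+\sigma_s^2\le2\sigma_j\sigma_s$. Since $Q$ commutes with $\Sigma$, we also have $\|QSw_j\|\le\|Qw_j\|+\eta$.

Put $y_j=\sigma_j\|Qw_j\|+\epsilon$. Applying $Q$ to (2) and dividing by $\sigma_s$ yields
$$y_s\le2\epsilon+\sum_{j<s}\frac2{\nu_j}y_j,$$
an inequality that is trivial if $\sigma_s=0$. Because $\sum_{j\le s}(2/\nu_j)\Lambda_{j-1}=\Lambda_s-1$, induction gives
$$y_s\le2\epsilon\Lambda_{s-1}. \tag{3}$$

*(a)* Let $R=(I-J_sS)\beta$. Since $Q\beta=0$ and $\|w_j^{\mathsf T}S\beta\|\le\sigma_j+\epsilon$, (3) gives
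$$\|QR\|\le\sum_{j\le s}y_j/\nu_j\le\epsilon(\Lambda_s-1).$$
By (1), $\eta\|R\|\le\epsilon\Lambda_s$. Let $x=Rz$ for a unit vector $z$. Then $W_s^{\mathsf T}Sx=0$, so
$$x^{\mathsf T}Sx=x^{\mathsf T}S\beta z\le(\sigma_{s+1}+\epsilon)\|x\|.$$
Consequently,
$$\|x\|^2\le\kappa\,x^{\mathsf T}\Sigma x+\|Qx\|^2\le\{\kappa(\sigma_{s+1}+\epsilon+\epsilon\Lambda_s)+\epsilon(\Lambda_s-1)\}\|x\|.$$
As $\kappa\ge1$, this proves (a).

*(b)* Let $b=4\kappa\sqrt{u+1}$, and call step $j$ *regular* if $\sigma_j>b\epsilon\Lambda_{j-1}$. Suppose that steps $1,\dots,j$ are regular. Then $\eta\le1/b$, and (3) gives $\|Qw_i\|\le2/b$ for $i\le j$. Hence
$$\nu_i\ge\frac{1-4/b^2}\kappa-\frac1b\ge\frac1{2\kappa},\qquad\Lambda_j\le(1+4\kappa)^j.$$
Moreover, for every unit vector $z$,
$$\|W_jz\|^2\ge z^{\mathsf T}W_j^{\mathsf T}SW_jz\ge\frac1{2\kappa}. \tag{4}$$
If $j=u+1$, some unit vector $z$ has $P_{\mathcal E}W_jz=0$. Then $\|W_jz\|^2\le4(u+1)/b^2=1/(4\kappa^2)$, contradicting (4). The first step that is not regular is therefore step $s+1$ for some $s\le u$. This $s$ satisfies (b).

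*(c)* If this $s$ is less than $u$, then $\sigma_u\le K_0\epsilon$ and the claim is trivial. If $s=u$, then $W_u$ has rank $u$ by (4). By (3) and (4),
$$\|P_{W_u}-P_{\mathcal E}\|=\|QP_{W_u}\|\le\sqrt{2\kappa}\,\|QW_u\|\le2\sqrt{2\kappa u}\,(1+4\kappa)^u\epsilon/\sigma_u\le K_0\epsilon/\sigma_u.\qquad\square$$

### A.2 Stochastic Bounds

We use four published facts.

**(F1)** Let $Z$ be a centered Gaussian vector. If $\|\langle\Xi,a\rangle\|_{\psi_2}\le(E\langle Z,a\rangle^2)^{1/2}$ for all $a$, then $\{E\phi(\Xi)^2\}^{1/2}\le c_0E\phi(Z)$ for every seminorm $\phi$, with an absolute constant $c_0$. This is Talagrand's comparison theorem (Vershynin 2018, Theorems 8.5.5 and 8.6.1).

**(F2)** Suppose that a centered vector satisfies the bound in (C3), and that its covariance $\Omega$ has $\operatorname{tr}\Omega/\|\Omega\|=t\le n$. Then its sample covariance obeys $E\|\hat\Omega-\Omega\|\le K\|\Omega\|\sqrt{t/n}$ (Koltchinskii and Lounici 2017; Vershynin 2018, Theorem 9.2.4).

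**(F3)** For a standard Gaussian matrix $Z_0$, we have $E\|A_1Z_0A_2\|\le\|A_1\|_F\|A_2\|+\|A_1\|\|A_2\|_F$. This is Chevet's inequality (Vershynin 2018, Section 8.7).

**(F4)** For $p\le q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt q$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13).

Let $N=\hat C-C$, and let $Z$ be a centered Gaussian tensor with covariance $\Sigma$. The next lemma is a multiplier inequality of the kind studied by Mendelson (2016). We include a short proof.

**Lemma A.1.** *Under (C1) and (C3), $E\phi(N^l)\le Kn^{-1/2}E\phi(Z)$ for every seminorm $\phi$ and every $l$.*

*Proof.* Fix a tensor $a$ such that $f_i=\langle X_i,a\rangle$ has unit variance. Put $D=\sqrt n\langle N^l,a\rangle$ and $\omega=1+(n^{-1}\sum_iY_{il}^2)^{1/2}$.

The products $Y_{il}f_i$ are subexponential. For $x\le2L\sqrt n$, Bernstein's inequality gives $\Pr(|D|/\omega>x)\le2e^{-x^2/K}$.

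By Cauchy–Schwarz, $|D|/\omega\le\max\{(\sum_if_i^2)^{1/2},\sqrt n\}$. For $x>2L\sqrt n$, therefore,
$$\Pr(|D|/\omega>x)\le\Pr\Big(\sum_if_i^2>x^2\Big)\le2^ne^{-x^2/L^2}\le e^{-x^2/(2L^2)}.$$
Thus (F1) applies to $\sqrt nN^l/(K\omega)$. Since $E\omega^2\le4$, another use of Cauchy–Schwarz completes the proof. $\square$

Let $\delta$ be the maximum of $\langle N^l,x_1\circ\cdots\circ x_m\rangle$ over $l$ and over unit vectors $x_k$. Let $V_k$ be an orthonormal basis of the row space of $C_{(k)}$. With $\xi_i=(X_i\circ Y_i-C)_{(k)}$, define
$$U_k=\frac1{n(n-1)}\sum_{i\ne j}\xi_i\xi_j^{\mathsf T},\qquad\zeta_k=\Big(\frac{p_k+q_k}n\Big)^{1/2}.$$

**Lemma A.2.** *Assume (C1)–(C3) and $n\ge Kt_+$. With probability at least $1-\alpha$, the following hold for all $k$.*

*(a) Each of $\|S_k-\Sigma_k\|$, $|\operatorname{tr}S_k/t_k-1|$, $|\hat\gamma-1|$, $\|\hat\Sigma_Y-\Sigma_Y\|$ and $\delta$ is at most $K\sqrt{t_+/n}$.*

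*(b) $\|U_k\|+\|N_{(k)}V_k\|^2\le K\tau$.*

*(c) If also $n\ge Kp_{\max}$, then*
$$\|\Sigma_k^{-1/2}S_k\Sigma_k^{-1/2}-I\|\le K\sqrt{p_{\max}/n},\qquad\big\|[\![N;\Sigma_\bullet^{-1/2}]\!]_{(k)}\big\|\le K\zeta_k.$$

*With (C3′) in place of (C3), the same statements hold if $K$ also depends on a bound for $t_+$ in (a) and (b), and on $p_{\max}$ in (c).*

*Proof.* We bound expectations and apply Markov's inequality.

*Covariances.* The matrix $M_k$ is the sum of the sample covariances of the mode-$k$ fibers. The population covariances of these fibers are multiples of $\Sigma_k$, and the multiples sum to $t_\times/t_k$. By (F2) and the triangle inequality, $\bar M_k=(t_k/t_\times)M_k$ satisfies
$$E\|\bar M_k-\Sigma_k\|\le K\sqrt{t_k/n},\qquad E\|\Sigma_k^{-1/2}\bar M_k\Sigma_k^{-1/2}-I\|\le K\sqrt{p_k/n},$$
the latter when $n\ge p_k$. Minkowski's inequality gives $E\|X\|_F^4\le Kt_\times^2$. Hence $v=\operatorname{tr}M_k/t_\times$ has mean one and variance at most $K/n$. Likewise, $E\|\hat\Sigma_Y-\Sigma_Y\|_F^2\le K/n$. The covariance claims follow from
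$$S_k=\frac{\bar M_k}{\|\bar M_k\|},\qquad\frac{\operatorname{tr}S_k}{t_k}=\frac v{\|\bar M_k\|},\qquad\hat\gamma=\frac{\prod_k\|\bar M_k\|}{v^{m-1}}.$$

*Linear terms.* Over unit vectors, the increments of the Gaussian process $\langle Z,x_1\circ\cdots\circ x_m\rangle$ have variance at most $m\sum_k\|\Sigma_k^{1/2}(x_k-x_k')\|^2$. The Sudakov–Fernique inequality bounds its expected maximum by $\sqrt m\sum_k\sqrt{t_k}$. Lemma A.1 then bounds $\delta$. The same lemma bounds the expected norm of each column of $N_{(k)}V_k$ by $K\sqrt{t_k/n}$. Together with (F3), it also gives the second inequality in (c).

*The U-statistic.* The matrix $U_k$ is the average, over all splits of the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, of $N'_{(k)}N''^{\mathsf T}_{(k)}$. Here $N'$ and $N''$ are the errors of the two subsample means. Each such product is a sum of $r$ terms $A_1A_2^{\mathsf T}$, where $A_1$ and $A_2$ are independent matricized slices. Conditioning on $A_2$, Lemma A.1 and (F3) give
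$$E\|A_1A_2^{\mathsf T}\|\le Kn^{-1/2}\big(\sqrt{t_k}\,E\|A_2\|+E\|A_2\|_F\big).$$
They also give $E\|A_2\|\le K(\sqrt{t_k}+\sqrt{t_\times/t_k})/\sqrt n$ and $E\|A_2\|_F\le K\sqrt{t_\times/n}$. Hence $E\|U_k\|\le K\tau$.

*Fourth moments.* Under (C3′), $E\|X\|_F^4\le L^4t_\times^2$ and $E\|Y\|^4\le L^4$. Thus
$$E\|N\|_F^2\le L^4t_\times/n,\qquad E\|M_k-EM_k\|_F^2\le L^4t_\times^2/n,\qquad E\|\hat\Sigma_Y-\Sigma_Y\|_F^2\le L^4/n.$$
The splitting argument gives $E\|U_k\|\le3L^4t_\times/n$. Since $1\le t_\times\le t_+^m$, these bounds imply (a) and (b). The same bounds apply after whitening some or all modes, with $\prod_kp_k$ in place of $t_\times$, which gives (c). $\square$

### A.3 Proof of Theorem 3.2

Replacing $Y$ by $(r\Sigma_Y)^{-1/2}Y$ changes neither the envelopes nor $G_kG_k^{\mathsf T}$. Transforming back multiplies the loss by at most $r$. We may therefore assume $\Sigma_Y=I_r/r$.

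Work on the event of Lemma A.2, with $n/p_{\max}$ large enough. Then the singular values of $\Sigma_j^{1/2}S_j^{-1/2}$ and of $O_k'=\Sigma_{-k}^{1/2}O_k$ lie in $[1/K,K]$. Put $\beta_k=B_{(k)}\Sigma_{-k}^{1/2}O_k'$. Its columns lie in $\mathcal E_k$, its norm is at most $K$, and
$$G_k-\Sigma_k\beta_k=\Sigma_k^{1/2}[\![N;\Sigma_\bullet^{-1/2}]\!]_{(k)}O_k'.$$
Since $p_{\max}\le p_k+q_k$, Theorem 3.1 applies with $\epsilon=K\zeta_k$. It gives some $s\le u_k$ with $\|(I-J_sS_k)\beta_k\|\le K\zeta_k$.

The matrix $\Pi_k=S_k^{1/2}\hat J_kS_k^{1/2}$ is the orthogonal projection onto $\operatorname{span}(S_k^{1/2}W_{d_k})$. As $s\le d_k$, we have $(I-\Pi_k)S_k^{1/2}J_s=0$, and so $\|(I-\Pi_k)S_k^{1/2}\beta_k\|\le K\zeta_k$.

Let $A=[\![B;S_\bullet^{1/2}]\!]$. Then $A_{(k)}=S_k^{1/2}\beta_k(O_k')^{-1}\Sigma_{-k}^{-1/2}S_{-k}^{1/2}$ has rank at most $u$, so $\|(I-\Pi_k)A_{(k)}\|_F\le K\zeta_k$. Also $\Pi_k=I$ when $d_k=p_k$. Telescoping over the modes,
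$$\|A-[\![A;\Pi_\bullet]\!]\|_F\le K\sum_{k:\,d_k<p_k}\zeta_k. \tag{5}$$

Next,
$$[\![\hat B(d);S_\bullet^{1/2}]\!]=\hat\gamma^{-1}[\![A;\Pi_\bullet S_\bullet^{-1/2}\Sigma_\bullet S_\bullet^{-1/2}]\!]+\hat\gamma^{-1}[\![N;\Pi_\bullet S_\bullet^{-1/2}]\!].$$
The first term is within $K\sqrt{p_{\max}/n}\le K\min_k\zeta_k$ of $[\![A;\Pi_\bullet]\!]$ in Frobenius norm. For every $k$, the mode-$k$ matricization of the second term has rank at most $d_k$ and operator norm at most $K\zeta_k$. Its Frobenius norm is therefore at most $K\min_k\sqrt{d_k}\,\zeta_k$. Combine these bounds with (5) and with $\|\cdot\|_\Sigma\le K\|[\![\,\cdot\,;S_\bullet^{1/2}]\!]\|_F$. The event used does not depend on $d$. $\square$

### A.4 Proof of Proposition 3.1

Suppose that $\bar t_1$ is the largest of the $\bar t_k$, and let $h=\lfloor\bar t_1\rfloor-2\ge\bar t_1/4$. Take $X$ Gaussian, with $\Sigma_1=\operatorname{diag}(I_{h+1},p_1^{-1}I)$ and $\Sigma_k=\operatorname{diag}(1,p_k^{-1}I)$ for $k>1$. The entries $x_j=X_{j+1,1,\dots,1}$, $0\le j\le h$, are independent standard normals.

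Let $g\sim N(0,I_r)$ be independent of $X$, and put $a^2=\min(1,h/n)/8$. For $\theta\in\{\pm1\}^h$, set
$$\sqrt r\,Y_1=\frac{x_0}2+\frac a{\sqrt h}\sum_{j=1}^h\theta_jx_j+\sqrt{\tfrac34-a^2}\,g_1,\qquad\sqrt r\,Y_l=g_l\quad(l>1).$$
These distributions have all the stated properties.

If two sign vectors differ in one place, the Kullback–Leibler divergence between their sample distributions is $2na^2/\{h(3/4-a^2)\}\le2/5$. By Pinsker's inequality, the total variation distance is at most $1/2$.

We now use Assouad's argument. Take $\theta$ uniform, and estimate its coordinates by the signs of the corresponding entries of $\hat B$. Each sign is wrong with probability at least $1/4$. The number of wrong signs is at most $h$, so it is at least $h/8$ with probability at least $1/7$. The same then holds for some fixed $\theta$. Each wrong sign adds at least $a^2/(rh)$ to the loss, which gives a loss of at least $a^2/(8r)$. $\square$

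### A.5 Proof of Theorem 3.3

The key step is that noise can keep SIMPLS away from a low-variance direction until its very last iteration.

**Lemma A.3.** *Let $e\in\mathbb R^p$ be a unit vector, and let $S$ be positive definite with $\|S\|=1$. Suppose that for some $\theta>0$,*
$$S^{-1/2}GG^{\mathsf T}S^{-1/2}=\theta(I+E_1),\qquad S^{-1}=I+ee^{\mathsf T}+E_2,$$
*where $\|E_1\|,\|E_2\|\le\eta_0=1/100$. Then $\|P_{W_d}e\|\le1/2$ for every $d<p$.*

*Proof.* The vectors $v_s=S^{1/2}w_s/\sqrt{\nu_s}$ are orthonormal, and $v_s$ maximizes
$$\frac{v^{\mathsf T}(I+E_1)v}{v^{\mathsf T}(I+ee^{\mathsf T}+E_2)v}\quad\text{over }v\perp v_1,\dots,v_{s-1}.$$
Call the maximum $\mu_s$, and put $b_s=e^{\mathsf T}v_s$. For $s<p$, some nonzero feasible vector is orthogonal to $e$. Hence
$$\frac{1-\eta_0}{1+\eta_0}\le\mu_s\le\frac{1+\eta_0}{1-\eta_0+b_s^2},$$
which gives $b_s^2\le5\eta_0$.

Fix $d<p$. Let $f_d=\sum_{s\le d}b_s^2$ and $x=e-\sum_{s\le d}b_sv_s$, so that $x^{\mathsf T}e=\|x\|^2=1-f_d$. The vector $x$ is orthogonal to $v_1,\dots,v_d$. For each $s\le d$, stationarity at $v_s$ in the direction $x$ gives
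$$(1-f_d)b_s=\mu_s^{-1}x^{\mathsf T}E_1v_s-x^{\mathsf T}E_2v_s.$$
Taking Euclidean norms over $s\le d$ and using Bessel's inequality, we get $(1-f_d)\sqrt{f_d}\le3\eta_0\sqrt{1-f_d}$. That is, $f_d(1-f_d)\le9\eta_0^2$.

Now $f_0=0$ and $f_d-f_{d-1}\le5\eta_0$. If $f_{d-1}\le18\eta_0^2$, then $f_d\le1/2$, and so $f_d\le18\eta_0^2$. By induction, this bound holds for all $d<p$.

Finally, $\|S^{-1/2}e-\sqrt2\,e\|\le\sqrt{\eta_0}$, because $\|A_1^{1/2}-A_2^{1/2}\|\le\|A_1-A_2\|^{1/2}$ for positive semidefinite matrices. For a unit vector $w\in\operatorname{span}(W_d)$, the vector $S^{1/2}w$ lies in $\operatorname{span}(v_1,\dots,v_d)$ and has norm at most one. Thus
$$|e^{\mathsf T}w|=|(S^{-1/2}e)^{\mathsf T}S^{1/2}w|\le\sqrt{2f_d}+\sqrt{\eta_0}<1/2.\qquad\square$$

*Construction.* Let $e$ denote the first coordinate vector of each mode. Take $X$ Gaussian with $\Sigma_k=I-ee^{\mathsf T}/2$, so that $\Sigma_k^{-1}=I+ee^{\mathsf T}$. Let $z$ be the standardized entry $X_{1,\dots,1}$, and let $g\sim N(0,I_r)$ be independent of $X$. For $a>0$ with $a^2\le1/2$, set
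$$\sqrt r\,Y=\big(az+\sqrt{1-a^2}\,g_1,\ g_2,\dots,g_r\big)^{\mathsf T}.$$
Then $B^1$ is a multiple of $e\circ\cdots\circ e$, the other slices vanish, and $\|B\|_\Sigma^2=2^{-m}\|B\|_F^2=a^2/r$. Conditions (C1)–(C3) hold with $(u,\kappa,L)=(1,2,2)$.

Let $K_1$ be large and $c_1$ small, both depending only on $(m,r)$. Assume $n\ge K_1p_{\max}$. Call mode $k$ *noisy* if $q_k\ge K_1p_{\max}$ and $a^2\le c_1q_k/n$.

Put $A=\sqrt r\,[\![\hat C;\Sigma_\bullet^{-1/2}]\!]$. All entries of $X$ other than the corner entry are independent of $(z,Y)$. After adjoining one independent normal variable for the corner, we can therefore write each slice as
$$A^l=\omega_l\,n^{-1/2}Z_l+\chi_l\,e\circ\cdots\circ e.$$
Here $Z_l$ is a standard Gaussian tensor, $\omega_l^2=rn^{-1}\sum_iY_{il}^2=1+O_p(n^{-1/2})$, and $|\chi_l|\le a+O_p(n^{-1/2})$. The $O_p$ terms are uniform in the dimensions and in $a$.

For a noisy mode, (F4) now shows that all $p_k$ singular values of $A^l_{(k)}$ equal
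$$\sqrt{q_k/n}\,\{1+O(\sqrt{c_1})+O_p(K_1^{-1/2})\}.$$
We have $A_{(k)}A_{(k)}^{\mathsf T}=\sum_lA^l_{(k)}A^{l\,\mathsf T}_{(k)}$ and
$$S_k^{-1/2}G_k=(S_k^{-1/2}\Sigma_k^{1/2})\,A_{(k)}\,(r^{-1/2}\Sigma_{-k}^{1/2}O_k).$$
By Lemma A.2, the singular values of the two outer factors are $1+O_p(K_1^{-1/2})$. The same lemma gives $\|S_k^{-1}-\Sigma_k^{-1}\|+|\hat\gamma-1|=O_p(K_1^{-1/2})$.

For suitable $K_1$ and $c_1$, there is thus an event of probability at least $1/2$ on which all these errors are small. On it, Lemma A.3 applies to every noisy mode, with $\theta=rq_k/n$.

*Consequences on this event.* Suppose that $d_k<p_k$ for a noisy mode. The columns of $\hat B(d)_{(k)}$ lie in $\operatorname{span}(W_{d_k})$, while those of $B_{(k)}$ are multiples of $e$. Since $\Sigma\succeq2^{-m}I$,
$$\|\hat B(d)-B\|_\Sigma^2\ge2^{-m}\cdot\tfrac34\|B\|_F^2=\frac{3a^2}{4r}. \tag{6}$$
Suppose instead that $d=(p_1,\dots,p_m)$ and that some mode $k$ is noisy. Then $\hat J_j=S_j^{-1}$ for all $j$. It follows that $\|\hat B(d)\|_\Sigma^2\ge c\|A\|_F^2\ge c'p_kq_k/n$, with $c,c'$ depending only on $(m,r)$. For small $c_1$ this is at least $4\|B\|_\Sigma^2$, so the loss is again at least $3a^2/(4r)$.

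*Conclusion.* For (a), let $k$ attain the maximum in the statement. For (b), let $k$ minimize $q_k$. If $n<K_1p_{\max}$ or $q_k<K_1p_{\max}$, the claim follows from Proposition 3.1 with $\bar t_j=p_j$.

Otherwise take $a^2=\min(1/2,c_1q_k/n)$. In (a), mode $k$ is noisy, and (6) applies. In (b), every mode is noisy, so the loss is at least $3a^2/(4r)$ for all $d$ simultaneously. Since $q_k\ge(p_k+q_k)/2$, both claims follow. $\square$

### A.6 Proof of Theorem 3.4

Work on the event of Lemma A.2(a) and (b), and put $\epsilon_0=\sqrt{t_+/n}$. For $n/t_+$ large enough, the numbers $\hat\gamma$, $\hat\epsilon/\epsilon_0$ and $\hat\tau/\tau$ lie in $[1/K,K]$.

*Step 1: the compression.* Let $F_k=\hat C_{(k)}V_k$, which has rank at most $u_k$. Expanding $H_k$ and using $C_{(k)}V_kV_k^{\mathsf T}=C_{(k)}$ gives
$$H_k-F_kF_k^{\mathsf T}=U_k-N_{(k)}V_kV_k^{\mathsf T}N_{(k)}^{\mathsf T}.$$
The right side has norm at most $K\tau$. By Weyl's inequality, the criterion in Step 1 of Algorithm 3 is at most $K\tau$ at $h=u_k$. Its minimizer therefore satisfies $h_k\le K$ and $\lambda_{h_k+1}(H_k)\le K\tau$. It follows that $\|(I-P_k)F_k\|^2\le K\tau$, and hence that $\|(I-P_k)C_{(k)}\|\le K\sqrt\tau$. Telescoping over the modes,
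$$\|C_{(k)}(I-P_{-k})\|\le\sum_{j\ne k}\|(I-P_j)C_{(j)}\|_F\le\lambda/2, \tag{7}$$
where $\lambda$ is a fixed positive multiple of $\sqrt\tau$.

*Step 2: the stopping rule.* Let $T_k=\Sigma_k^{-1}P_{\mathcal E_k}$. Then $\|T_k\|\le\kappa$ and $B=[\![C;T_\bullet]\!]$. Put $\beta_k=T_kC_{(k)}P_{-k}$, so that $\|\beta_k\|\le\kappa$ and
$$\hat C_{(k)}P_{-k}-\Sigma_k\beta_k=N_{(k)}P_{-k}.$$
In product bases adapted to the $P_j$, the last matrix has at most $r\prod_{j\ne k}h_j\le K$ nonzero columns, each of norm at most $\delta$. Theorem 3.1 therefore applies with $\epsilon=K\epsilon_0$. No independence between the $P_j$ and $N$ is needed.

By part (b) of that theorem, the minimum of $\sigma_{s+1}+\hat\epsilon\Lambda_s$ is at most $K\epsilon_0$. Thus $\sigma_{\hat d_k+1}\le K\epsilon_0$ and $\Lambda_{\hat d_k}\le K$. By (1), both the rank and the norm of $\tilde J_k$ are at most $K$. Put $D_k=T_k-\tilde J_k$, so that $\|D_k\|\le K$. Part (a) gives
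$$\|D_kC_{(k)}P_{-k}\|\le\|(I-\tilde J_kS_k)\beta_k\|+\|\tilde J_k\|\,\|S_k-\Sigma_k\|\,\|\beta_k\|\le K\epsilon_0. \tag{8}$$

*Step 3: undoing the compression.* Split the singular value decomposition as $C_{(k)}=C'+C''$, where $C'$ contains the singular values above $\lambda$. If the constant in the definition of $\rho$ is large enough, then $\|C''\|\le\rho$.

Let $V'$ contain the right singular vectors of $C'$. By (7), $\|V'^{\mathsf T}(I-P_{-k})\|\le1/2$. Since $C'=C'V'V'^{\mathsf T}$,
$$\|D_kC'\|\le\|D_kC'P_{-k}\|+\tfrac12\|D_kC'\|.$$
Together with (8), this gives $\|D_kC'\|\le K(\epsilon_0+\rho)$. As $C_{(k)}$ has rank at most $u$, we conclude that $\|D_kC_{(k)}\|_F\le K(\epsilon_0+\rho)$.

*Step 4: combining the modes.* Replacing $\tilde J_k$ by $T_k$ one mode at a time,
$$\|[\![C;\tilde J_\bullet]\!]-B\|_F\le K\sum_k\|D_kC_{(k)}\|_F\le K(\epsilon_0+\rho).$$
In the eigenbases of the $\tilde J_k$, the tensor $[\![N;\tilde J_\bullet]\!]$ has at most $K$ nonzero entries, each of size at most $K\delta$. Its Frobenius norm is therefore at most $K\epsilon_0$. Finally, $|\hat\gamma^{-1}-1|\,\|B\|_F\le K\epsilon_0$. Adding these three bounds proves the inequality. The remaining statements follow from $\rho^2\le K\tau$, and from $\sqrt{t_\times}\le t_+$ when $m\le2$. $\square$

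### A.7 Proof of Theorem 3.5

Sections A.3 and A.6 use (C3) only through Lemma A.2. The fourth-moment version of that lemma therefore gives (a) and (b).

For (c), we first prove a continuity claim. Let $\Omega$ be positive definite with norm one, and let the $\Omega$-envelope of $\operatorname{span}(G_0)$ have dimension $u_0\ge1$. We claim that $\sigma_{u_0}$ is bounded away from zero for $(S,G)$ near $(\Omega,G_0)$.

If not, take a sequence converging to $(\Omega,G_0)$ along which $\sigma_{u_0}\to0$, and a subsequence along which the weights converge. The limiting weights are $\Omega$-orthogonal, so the constraint subspaces also converge. The limits thus form a run of Algorithm 1 on $(\Omega,G_0)$, with $\sigma_{u_0}=0$.

Let $s<u_0$ be the first index with $\sigma_{s+1}=0$. Then $\operatorname{span}(G_0)\subseteq\operatorname{span}(\Omega W_s)$. By (2), $w_j\in\operatorname{span}(\Omega W_s)$ for all $j\le s$. Hence $\operatorname{span}(W_s)$ reduces $\Omega$ and contains $\operatorname{span}(G_0)$. This contradicts $s<u_0$, and proves the claim.

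In both algorithms, the input matrix of mode $k$ converges in probability to a matrix with column space $\Sigma_k\operatorname{span}(B_{(k)})$. For Algorithm 3 this follows from (7). The envelope of that column space is $\mathcal E_k$. Thus $\sigma_{u_k}$ is bounded away from zero with probability tending to one, while Theorem 3.1 applies with $\epsilon=O_p(n^{-1/2})$. Theorem 3.1(c) now gives the statement about projections.

With probability tending to one, the index in Theorem 3.1(b) must also equal $u_k$. Then $\sigma_{u_k+1}=O_p(n^{-1/2})$ and $\Lambda_{u_k}\le K_0$. At $s=u_k$, the modified criterion equals $\{1+o_p(1)\}\hat\epsilon\Lambda_{u_k}\log n$, which tends to zero. For $s<u_k$ it is at least $\sigma_{u_k}$. For $s>u_k$ it is at least $3\hat\epsilon\Lambda_{u_k}\log n$, by (1). The minimizer is therefore $u_k$ with probability tending to one. $\square$
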